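# Putting the Pieces Together: How Accurate a World Model Must Be for Exact Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural certification checks an agent's world model one transition at a time. We ask how deep these checks must go before an agent that plans exactly in its model is competent on all composite goals of depth $n$. Fix any finite communicating environment with at least two actions and one random transition, and consider models with the correct support. We prove that the critical relative accuracy is $n^{-\kappa+o(1)}$, where

$$\kappa=\frac{|\boldsymbol S|(|\boldsymbol A|-1)}{3}+\frac12 .$$

Below this threshold, the worst-case failure rate of a finite-memory exact planner tends to $0$. Above it, an error at a single state-action pair can drive the failure rate to $1$. Accordingly, certification needs probes with $n^{\kappa+o(1)}$ trials, and a number linear in $n$ never suffices. The factor $1/3$ comes from a **cube-root law**. With error $\varepsilon$ at one state and at most $T$ consequential uses of the wrong probabilities, the failure rate is $\mathcal O(n\varepsilon+nT\varepsilon^3)$. For large $T$, this is tight up to a logarithm.

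## 1 Introduction

An agent that is competent on long-horizon goals reveals a model of its environment through its choices (Richens et al., 2025). Lu et al. (2026) localize this principle. They test an agent on goals that isolate one transition, and they bound its implied error on every transition that passes. The intended use is compositional: certified transitions should serve as building blocks for harder tasks. The agents in their experiments estimate a model and then plan optimally in it.

Whether such certificates compose is a separate matter. A goal of depth $n$ lists at most $n$ subgoals in each alternative, which suggests that accuracy of order $1/n$ should be enough. However, a goal with many alternatives can ask the agent again and again whether to give up one alternative for another. A slightly optimistic planner finds every observed outcome disappointing compared with the next unobserved one. It keeps switching, and each switch costs a little.

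This leads to the following question:

*How deeply must each piece of a planner's world model be certified before the planner is universal at depth $n$?*

### 1.1 Contributions

*Accurate planners are not universal.* No fixed accuracy works across all environments, even at depth $8$ (Proposition 3.1).

*A cube-root law.* We bound the failure rate in terms of the depth, the model error, the number of states with wrong probabilities, and the number of consequential steps (Theorem 3.2). At fixed depth and with one wrong state, the tolerable error over $T$ such steps is $T^{-1/3}$ up to a logarithm.

*The exact exponent.* For every fixed communicating environment with at least two actions and a random transition, we determine the required accuracy (Theorem 3.3) and certification depth (Corollary 3.4) up to $n^{o(1)}$. The exponent depends only on the numbers of states and actions.

All results concern models with the correct support. Related work is discussed in Appendix A.

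## 2 Problem Formulation

### 2.1 Environment

We consider a controlled Markov process with transition probabilities $P_{ss'}(a)$ and a fixed initial state $s_0$. A *letter* is a pair $x=(s,a)\in\boldsymbol L:=\boldsymbol S\times\boldsymbol A$, and its *row* is the law of its successor state. Step $t$ plays $x_t=(s_t,a_t)$ and draws $s_{t+1}$. The history is $h_t=(x_0,\dots,x_{t-1},s_t)$.

**Assumption 2.1.** The sets $\boldsymbol S$ and $\boldsymbol A$ are finite, $|\boldsymbol A|\ge2$, and every state can be reached from every other with positive probability.

We use the goals of Richens et al. (2025), with the first-visit semantics spelled out by Cifuentes (2026). A sequential goal $\langle O_1[g_1],\dots,O_k[g_k]\rangle$, with $g_i\subseteq\boldsymbol L$, has *witness times* $t_0=0$ and

$$t_i=\begin{cases}t_{i-1}&O_i=\top,\\ t_{i-1}+1&O_i=\bigcirc,\\ \min\{t\ge t_{i-1}:x_t\in g_i\}&O_i=\Diamond.\end{cases}$$

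It is satisfied if every $t_i$ is finite and $x_{t_i}\in g_i$ for $1\le i\le k$. The set $\Psi_n$ consists of all finite disjunctions of sequential goals with $k\le n$.

After a nonempty sequence of letters, each disjunct has a *status*: satisfied, violated, or waiting at a particular $\bigcirc$ or $\Diamond$ subgoal. The current status and the next letter determine the next status.

### 2.2 Universal Agents

Let $V^*(\psi)=\max_\pi P(\tau\models\psi\mid\pi,s_0)$. The *failure rate* of $\pi$ on $\psi$ is

$$1-P(\tau\models\psi\mid\pi,s_0)/V^*(\psi),$$

taken to be $0$ if $V^*(\psi)=0$. An agent is universal at depth $n$ with failure rate $\delta$ if this quantity is at most $\delta$ throughout $\Psi_n$.

### 2.3 Certified Planners

**Definition 2.2 (Planner).** A model $\hat P$ is *$\varepsilon$-accurate* if $e^{-\varepsilon}P\le\hat P\le e^{\varepsilon}P$ entrywise. A *planner* for $\hat P$ follows, for each goal, a deterministic finite-memory policy that is optimal under $\hat P$.

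Planners exist, because a goal is a reachability objective on the finite set of states and statuses. For a fixed goal, let $\hat V(h)$ be the optimal success probability under $\hat P$ after history $h$. On infinite histories, let $\hat V$ be the indicator of success.

We will use the following fact. Suppose $\hat P$ and $P$ have the same support, and each step of a planner follows one of them, chosen according to the history. Then

$$\hat V(h_t)\text{ almost surely eventually equals the indicator of success.}\tag{1}$$

Indeed, the finite process of states, memory and statuses almost surely enters a bottom strongly connected component. There, either the goal is satisfied, or the planner can never satisfy it. In the second case $\hat V=0$ by optimality.

**Definition 2.3 (Certification).** An *$N$-trial probe* of $(s,a,s')$ specifies actions $a_1\ne a_2$ and sets $G_1,G_2\subseteq\{0,1\}^N$. It is satisfied if the first action is $a_i$ and the indicators of reaching $s'$ in the first $N$ uses of $(s,a)$ form a word in $G_i$. An agent is *$(\delta,N)$-certified* if its failure rate is at most $\delta$ on every such probe of every transition.

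These probes have depth $2N+1$. They are transition-specific in the sense of Lu et al. (2026), and they include the probes used there.

## 3 Main Results

We begin with the big-world regime, in which the environment may grow as the error shrinks.

**Proposition 3.1 (Accurate planners are not universal).** *For every sufficiently small $\varepsilon>0$, there are an environment satisfying Assumption 2.1, an $\varepsilon$-accurate model that is wrong in only one row, and a goal in $\Psi_8$ on which every planner has failure rate at least $1-3\varepsilon^2$.*

The proof is in Appendix B. To measure how quickly losses accumulate, call a step *consequential* if its row is wrong and its possible successors do not all have the same model value $\hat V$.

**Theorem 3.2 (Cube-root law).** *There are absolute constants $c,C>0$ with the following properties.*

1. *Let $0<\varepsilon\le1$, and let $\hat P$ be $\varepsilon$-accurate and exact outside the rows of $d$ states. If a planner almost surely takes at most $T$ consequential steps on $\psi\in\Psi_n$, its failure rate on $\psi$ is at most*
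$$C\,d\,n\varepsilon\,(1+T\varepsilon^2).$$
2. *Let $n\ge8$, $0<\varepsilon\le c/n$ and $T\ge C\varepsilon^{-2}\log(1/\varepsilon)$. There is an instance of part 1 with $d=1$ on which every planner has failure rate at least*
$$c\min\{1,\;nT\varepsilon^3/\log(1/\varepsilon)\}.$$

The proof is in Appendix C. Our main theorem fixes the environment and puts no bound on the number of steps.

**Theorem 3.3 (Exact accuracy exponent).** *Fix an environment satisfying Assumption 2.1 in which some $P_{ss'}(a)\in(0,1)$. Put*

$$D=|\boldsymbol S|(|\boldsymbol A|-1),\qquad \kappa=D/3+1/2 .$$

1. *For all large $n$, there are an $(n^{-\kappa}\log n)$-accurate model, wrong only in the row of $(s,a)$, and a goal in $\Psi_n$ on which every planner has failure rate $1-\mathcal O(1/\log n)$.*
2. *For every $\zeta>0$, the failure rate tends to $0$ as $n\to\infty$, uniformly over all $n^{-\kappa-\zeta}$-accurate models, their planners, and all goals in $\Psi_n$.*

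The proof is in Appendix D. Implicit constants here depend on the environment. Translating accuracy into certification answers our question.

**Corollary 3.4 (Certification depth).** *In the setting of Theorem 3.3, fix $\delta\in(0,1)$ and $\zeta>0$, and consider planners whose models have the correct support.*

1. *If $N\le\delta n^\kappa/(2\log n)$, some $(\delta,N)$-certified planner has failure rate $1-o(1)$ on a goal in $\Psi_n$.*
2. *If $N\ge n^{\kappa+\zeta}$, all $(\delta,N)$-certified planners have failure rate $o(1)$, uniformly on $\Psi_n$.*

The proof is in Appendix E.

**Interpreting upper and lower bounds.** The following count is only a guide to the proofs. Using its own actions as markers, an agent can lay out about $n^D$ locations that a depth-$n$ goal can address. Each location holds about $n$ trials. A threshold test on these trials turns a model error $\varepsilon$ into a bias $\gamma\approx\sqrt n\,\varepsilon$.

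About $\gamma^{-2}$ locations are needed to disappoint the planner reliably, and each disappointment costs a fraction $\gamma$ of the value. The whole value is therefore lost when $\gamma^{-3}\approx n^D$, which gives $\varepsilon\approx n^{-\kappa}$. Part 2 of Theorem 3.3 shows that no other goal yields a larger exponent.

## 4 Conclusion and Discussion

**Composition of certified pieces.** A random transition requires two states, so $D\ge2$ and $\kappa\ge7/6$. Certification at depth $\mathcal O(n)$ thus fails to guarantee universality at large depth $n$ in every environment covered by Theorem 3.3. For the 20-state, 5-action environment of Lu et al. (2026), the asymptotic exponent is $163/6\approx27.2$.

**Values versus policies.** An $\varepsilon$-accurate model estimates every optimal value on $\Psi_n$ within a factor $e^{4|\boldsymbol S|n\varepsilon}$ (Lemma C.1). The failing planners of Theorem 3.3 therefore know almost exactly what is achievable, yet achieve a vanishing fraction of it. The failure holds for every way of breaking ties.

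**Limitations and future directions.** Our lower bounds concern agents that treat their model as exact. They say nothing against more cautious uses of the same model. The goals in Theorem 3.3 have exponentially many disjuncts, and we do not determine the exponent under a width restriction. The logarithmic gap in Theorem 3.2 and the $n^{o(1)}$ gap in Theorem 3.3 also remain open.

## Appendix A: Related Work

**World models from behavior.** Richens et al. (2025) extract transition probabilities from competent agents. Cifuentes (2026), Nayebi (2026), and Goyal and Yadav (2027) extend this direction to stochastic agents, weaker competence assumptions, and partial observation. Lu et al. (2026) introduce transition-local certification, and prove their perturbation lemma after setting $\Diamond$ aside. We study the converse direction, from an accurate model to competence, where $\Diamond$ is essential.

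**Planning with inexact models.** Simulation lemmas depend on a horizon or discount factor (Kearns and Singh, 2002; Lobel and Parr, 2024). Over $T$ steps, comparing likelihoods gives failure rate $\mathcal O(T\varepsilon)$, and Pinsker's inequality gives additive loss $\mathcal O(\sqrt T\varepsilon)$. At fixed depth and fixed $d$, Theorem 3.2 tolerates larger errors than either bound.

Solan (2003) and Chatterjee (2012) give horizon-free bounds for support-preserving perturbations. These grow with the number of states, which here would be that of the product with the goal automaton. Alur et al. (2021) show that temporal objectives are fragile when the support changes. Our examples preserve it.

**Sources of the techniques.** That an overoptimistic searcher searches too long is folklore; see Dütting and Kesselheim (2019) for stopping with inaccurate priors. Sequential goals resemble the turtle programs of Schwentick et al. (2001). Our addresses and covers adapt ideas from piecewise testable languages, namely Hébrard's (1991) arch factorization and the polynomial automaton-depth bound of Masopust and Thomazo (2014). End components are due to de Alfaro (1997). The stopping-time integration in Lemma C.2 follows the idea of the classical Garsia–Neveu lemma.

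## Appendix B: Proof of Proposition 3.1

**Proof sketch.** We encode a stopping problem with slowly declining rewards as a goal. The planner overestimates each unseen offer and so waits until the last one.

Sample the environment's randomness in advance, as independent finite-valued variables. Suppose these include i.i.d. *offers* $\xi_1,\dots,\xi_R$. Let $Y_i\in[0,1]$ be a fixed function of $\xi_i$, with mean $\mu>0$ under $P$ and mean $\hat\mu$ under $\hat P$. Let $w_1\ge\dots\ge w_R>0$ satisfy $w_{i+1}\ge\rho w_i$.

A *rule* is an index $I\in\{1,\dots,R,\infty\}$ such that, for finite $i$, the event $\{I=i\}$ is determined by $\xi_1,\dots,\xi_i$ and variables independent of the offers. Its payoff is $w_IY_I$, or $0$ if $I=\infty$.

A goal *encodes* this problem if the following hold under each kernel, with a constant $\chi>0$ that may depend on the kernel:

- **(a)** Every deterministic policy induces a rule $I$, the same under both kernels, whose finite values are decided after finitely many steps. The policy succeeds with probability at most $\chi\,\mathbb E[w_IY_I]$.
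- **(b)** For every rule depending only on the offers, some policy succeeds with probability at least $\chi\,\mathbb E[w_IY_I]$.

**Lemma B.1.** *If $\hat P$ has the correct support and $\psi$ encodes the stopping problem, every planner satisfies*

$$\frac{P(\tau\models\psi\mid\pi,s_0)}{V^*(\psi)}\le\frac{w_R}{w_1}+\frac R\mu\,\mathbb E_P[Y_1;\,Y_1\ge\rho\hat\mu].$$

*Proof.* Independent randomization cannot raise the best expected payoff. By (a) and (b), the planner's rule is therefore optimal under $\hat P$.

For $i<R$, consider the event $\{I=i,\ Y_i<\rho\hat\mu\}$. On this event, taking the next offer instead pays $w_{i+1}\hat\mu>w_iY_i$ in expectation. So the event is $\hat P$-null. It is a countable union of events that each specify finitely many variables, so it is also $P$-null.

The true success probability is thus at most $\chi\big(w_R\mu+w_1R\,\mathbb E_P[Y_1;Y_1\ge\rho\hat\mu]\big)$. The rule $I=1$ gives $V^*\ge\chi w_1\mu$. ∎

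**Lemma B.2.** *Let $m,R\ge1$ be integers, $0<\varepsilon\le\min\{1/2,1/m\}$ and $R\le\varepsilon^{-2}$. Put $B=\lceil256\log(1/\varepsilon)/(m\varepsilon^2)\rceil$. There are an environment satisfying Assumption 2.1, an $\varepsilon$-accurate model wrong in one row, and a goal of depth $5m+3$ with at most $RmB$ consequential steps, on which every planner has failure rate at least*

$$1-e^{-m\varepsilon(R-1)/5}-2\varepsilon^2 .$$

*Proof.* Put $\rho=\big(\frac{1+\varepsilon/4}{1+\varepsilon/2}\big)^m\le e^{-m\varepsilon/5}$ and $w_i=\rho^{i-1}$. The states are $s,0,1,f_1,\dots,f_B,z_1,\dots,z_R$. The actions are:

- *Labels* $(i,k,j)\in[R]\times[m]\times[B]$, ordered lexicographically. Each leads to $s$.
- *Flip.* From $s$ it leads to $0$ or $1$ with equal probabilities. From other states it leads to $s$.
- *Roll.* It leads to a uniformly random $f_j$.
- *Draw.* It leads to a random $z_r$, with $\Pr(r\ge i)=w_i$.

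The model's only error is that a flip at $s$ gives $1$ with probability $\frac12+\frac\varepsilon4$.

The goal has one disjunct for each $i\in[R]$ and $(j_1,\dots,j_m)\in[B]^m$. With $l_k=(i,k,j_k)$, the disjunct first lists, for $k=1,\dots,m$,

$$\Diamond[\text{a label}\ge l_k\text{ or roll}],\quad\top[A=l_k],\quad\bigcirc[A=\text{flip}],\quad\bigcirc[S=1].$$

It continues with $\Diamond[\text{a label with first coordinate}>i\text{, or roll}]$ and $\top[A=\text{roll}]$. Then $m$ Next subgoals require the states $f_{j_1},\dots,f_{j_m}$, with action roll at the first $m-1$ of them and draw at the last. The final subgoal is $\bigcirc[S\in\{z_i,\dots,z_R\}]$.

Call a play of a label $l$ *fresh* if no roll and no label $\ge l$ precedes it. Give each label a presampled coin, used by a flip that immediately follows its fresh play. Offer $i$ consists of the coins of the labels $(i,\cdot,\cdot)$. Let $Y_i$ be the product over $k$ of the fraction of ones among the coins $(i,k,\cdot)$. Let $I$ be the first coordinate of the largest label played before the first roll, or $\infty$ if this is undefined.

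Then $I$ is a rule. A disjunct can succeed only if $I=i$, its labels are played fresh and have coin $1$, and the rolls and draw match it. This gives (a) with $\chi=1$. Playing the labels in order, with a flip after each, gives (b).

After any other flip at $s$, no disjunct is waiting at $\bigcirc[S=1]$, so the states $0$ and $1$ have the same value. Hence at most $RmB$ steps are consequential.

We have $\mu=2^{-m}$ and $\rho\hat\mu=(\frac12+\frac\varepsilon8)^m$. By the AM–GM and Hoeffding inequalities,

$$P(Y_1\ge\rho\hat\mu)\le e^{-mB\varepsilon^2/32}\le\varepsilon^8 .$$

Since $B\ge m$, we also have $\mathbb E_PY_1^2=\mu^2(1+1/B)^m\le e\mu^2$. Cauchy–Schwarz gives $\mathbb E_P[Y_1;Y_1\ge\rho\hat\mu]\le2\mu\varepsilon^4$. Lemma B.1 now gives the claim. ∎

Proposition 3.1 follows by taking $m=1$ and $R=\lfloor\varepsilon^{-2}\rfloor$.

## Appendix C: Proof of Theorem 3.2

**Proof sketch.** Small adaptive changes to the dynamics cannot help much, because success has few witnesses. Over a window of $\varepsilon^{-2}$ steps, this implies that they cannot hurt much either. We then add up the windows.

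**Lemma C.1.** *Let $\psi\in\Psi_n$, and let $U$ be a set of $d$ states. Starting from a history $h$, a controller chooses actions arbitrarily. At states in $U$, it also chooses each successor law, within a factor $e^{\pm r}$ of the row of $\hat P$. Elsewhere the process follows $\hat P$. Then the success probability is at most $e^{4dnr}\hat V(h)$. The same bound holds for the expectation of $\hat V$ at any stopping time.*

*Proof.* We show that removing one state $s$ from $U$ reduces the best success probability by at most a factor $e^{2(n+1)r}$. Randomized controllers are mixtures of deterministic ones, so fix a deterministic controller. We simulate it, copying real transitions until the first visit to $s$.

At each simulated visit to $s$, write the chosen law as $q=e^{-r}\hat p+(1-e^{-r})q'$, where $\hat p$ is the model's row for the chosen action.

- With probability $e^{-r}$, play that action in reality. Copy real transitions into the simulation until the next visit to $s$.
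- Otherwise, draw the successor privately from $q'$. Simulate the excursion privately until it returns to $s$, taking no real step. If it never returns, act arbitrarily from then on.

The simulated trajectory has the original law. Conditional on it, the excursions are real independently, each with probability $e^{-r}\hat p(s')/q(s')\ge e^{-2r}$, where $s'$ is its first successor.

On a successful simulated trajectory, choose a satisfied disjunct. Its witness times, including $t_0$, meet at most $n+1$ excursions. If all of these are real, then the real trajectory up to the last witness arises by deleting letters at non-witness times. Such deletions preserve satisfaction. This happens with conditional probability at least $e^{-2(n+1)r}$.

Removing all $d$ states proves the first claim. For the second, let the controller act optimally under $\hat P$ after the stopping time. ∎

**Lemma C.2.** *Let $Q,Q'$ be laws of a sequence of $M\ge1$ rounds, with filtration $(\mathcal F_i)$ and conditional laws $q_i,q_i'$. Suppose that $f_i=dq_i'/dq_i\in[e^{-\alpha},e^\alpha]$ and $M\alpha^2\le1$. Call a law a* tilt *if its $i$-th conditional density relative to $q_i$ lies in $[e^{-5\alpha},e^{5\alpha}]$ and is a function of the past and $f_i$.*

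*Let $Z\ge0$ be a bounded function of the rounds, and put $W_i=\mathbb E_Q[Z\mid\mathcal F_i]$. If $\mathbb E_{\tilde Q}[Z\mid\mathcal F_i]\le(1+\eta)W_i$ for all $i$ and all tilts $\tilde Q$, then*

$$\mathbb E_{Q'}Z\ge(1-300\eta)W_0 .$$

*Proof.* We may assume $\eta\le1$. Let $\Delta_i=\big(W_{i-1}-\mathbb E_{Q'}[W_i\mid\mathcal F_{i-1}]\big)^+$.

Define a tilt $Q^+$ with conditional density $u_i=1+e^{-\alpha}(1-f_i)$ when $\Delta_i>0$, and $u_i=1$ otherwise. Then $u_i\in[e^{-\alpha},e^\alpha]$, and $W$ has drift $e^{-\alpha}\Delta_i$ under $Q^+$. Since $\alpha\le1$, the hypothesis gives

$$\mathbb E_+\Big[\sum_{k>i}\Delta_k\,\Big|\,\mathcal F_i\Big]\le e\eta W_i .$$

Let $\Lambda_i=\prod_{k\le i}f_k/u_k$, the density of $Q'$ relative to $Q^+$ on $\mathcal F_i$. Let $\sigma_v$ be the first $i$ with $\Lambda_i>v$. Since $\Lambda_{k-1}\le\int_0^\infty\mathbf 1\{\sigma_v<k\}\,dv$,

$$W_0-\mathbb E_{Q'}Z\le\mathbb E_+\sum_k\Lambda_{k-1}\Delta_k\le e\eta\int_0^\infty\mathbb E_+[W_{\sigma_v};\sigma_v\le M]\,dv.\tag{2}$$

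For $v<1$, the integrand is $W_0$.

For $v\ge1$, put $z_i=\mathbb E_+[(f_i/u_i)^2\mid\mathcal F_{i-1}]$. The ratio $f_i/u_i$ has conditional mean $1$ under $Q^+$ and lies in $[e^{-2\alpha},e^{2\alpha}]$. Hence

$$1\le z_i\le2\cosh(2\alpha)-1\le\min\{e^{2\alpha},e^{4\alpha^2}\}.$$

Using the density $f_i^2/(u_iz_i)$ through round $\sigma_v$, and density $1$ afterwards, therefore defines a tilt $\tilde Q$. It follows that

$$\mathbb E_+[W_{\sigma_v};\sigma_v\le M]\le v^{-2}\,\mathbb E_+[\Lambda_{\sigma_v}^2W_{\sigma_v};\sigma_v\le M]\le v^{-2}e^4\,\mathbb E_{\tilde Q}Z\le2e^4v^{-2}W_0 .$$

So (2) is at most $e(1+2e^4)\eta W_0<300\eta W_0$. ∎

**Proof of part 1.** Let a round consist of one consequential step and all following steps before the next consequential one. The last round may be infinite, in which case later rounds are empty. Let $Q$ use $\hat P$ at consequential steps and $P$ elsewhere, and let $Q'$ be the true law.

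Under $Q$, the process $\hat V(h_t)$ is a bounded martingale whose limit is given by (1). Start at any round boundary, and let $Z$ be the model value after $M=\lfloor\varepsilon^{-2}\rfloor$ rounds. Then $W_i$ is the model value after $i$ rounds.

Take $\alpha=\varepsilon$. A tilt changes only the first step of each round, so Lemma C.1 gives the hypothesis of Lemma C.2 with $\eta=e^{20dn\varepsilon}-1$. Each window therefore loses a fraction $\mathcal O(dn\varepsilon)$ of the model value in expectation.

After $\lceil T/M\rceil\le1+2T\varepsilon^2$ windows, the model value is the indicator of success. Lemma C.1 also gives $\hat V(h_0)\ge e^{-4dn\varepsilon}V^*$. Combining these bounds proves part 1. ∎

**Proof of part 2.** Apply Lemma B.2 with $m=\lfloor(n-3)/5\rfloor\ge n/12$ and

$$R=\min\{\lfloor T/(mB)\rfloor,\lfloor\varepsilon^{-2}\rfloor\}.$$

Here $mB=\Theta(\varepsilon^{-2}\log(1/\varepsilon))$, so $R\ge2$ when $C$ is large. The failure rate is at least $1-e^{-m\varepsilon R/10}-2\varepsilon^2$. For small $\varepsilon$, this is $\Omega(\min\{1,m\varepsilon R\})$, as claimed. ∎

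## Appendix D: Proof of Theorem 3.3

Throughout, $n$ is large, and constants may depend on the environment.

An *end component* is a nonempty set $E$ of letters with two properties. All possible successors of its letters are states occurring in $E$, and these states are strongly connected through $E$. From any of its states, a policy can stay within $E$ and almost surely reach any chosen state or play any chosen letter of $E$.

The *rank* of $E$ is its number of letters minus its number of states. Thus $\boldsymbol L$ has rank $D$.

**Lemma D.1.** *Rank increases under strict inclusion of end components. For every letter $x^\star$, there is a chain of end components $x^\star\in E_0\subsetneq\dots\subsetneq E_D=\boldsymbol L$.*

*Proof.* If $E\subsetneq E'$, strong connectivity of $E'$ forces a new letter at a state of $E$. Each new state also brings at least one letter. So the rank increases.

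Take a deterministic memoryless policy $\pi_0$ that almost surely plays $x^\star$ from every initial state. The letters it can play starting from the state of $x^\star$ form an end component $E_0$ of rank $0$.

If $E_j\ne\boldsymbol L$, communication gives a letter outside $E_j$ at one of its states. Add that letter, together with the $\pi_0$-letters at all new states reachable after it under $\pi_0$. This gives an end component whose rank is larger by exactly one. ∎

### D.1 Proof of part 1

**Proof sketch.** The letters along the chain serve as digits of a counter. Counter values replace the labels of Lemma B.2.

**The model.** Let $x^\star=(s,a)$, $p=P_{ss'}(a)$ and $\varepsilon=n^{-\kappa}\log n$. Multiply the entry $p$ by $e^\varepsilon$ and renormalize its row. The resulting model is $\varepsilon$-accurate, and $\hat p-p=\Theta(\varepsilon)$. A use of $x^\star$ yields bit $1$ if its successor is $s'$, and bit $0$ otherwise.

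Let $m=\lfloor n/10\rfloor$. Call an $m$-bit word *good* if it has at least $r=\lceil mp\rceil$ ones. Let $\mu$ and $\hat\mu$ be the true and model probabilities of a good word. Then $\mu\to1/2$. Since $m\varepsilon\to0$, Stirling's formula gives

$$\hat\mu-\mu=\int_p^{\hat p}m\Pr\big(\mathrm{Bin}(m-1,v)=r-1\big)\,dv=\Theta(\sqrt n\,\varepsilon).$$

Put $\gamma=(\hat\mu-\mu)/2=\Theta(n^{-D/3}\log n)$, and set

$$w=\lceil1/\gamma\rceil,\quad R=\lceil w\log n\rceil,\quad B=\lceil\gamma^{-2}\log R\rceil,\quad w_i=w+R-i .$$

Then $w_{i+1}\ge(1-\gamma)w_i$. With $H=\lfloor n/(20D)\rfloor$, we also have $R(B+1)=\mathcal O(n^D/\log n)\le H^D$.

**Addresses.** Fix a chain from Lemma D.1. The *level* of a letter is the least $j$ such that it lies in $E_j$.

Take a deterministic memoryless policy $\pi_1$ that almost surely plays a level-$D$ letter from every state. Some letter $y\in E_0$ is never played by $\pi_1$, since otherwise $\pi_1$ would remain in $E_0$ forever once there. Fix an action $\bar a$ different from the action of $y$.

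A *gap* is the stretch after one occurrence of $y$ and before the next, if there is one. Its level is the largest level of its letters, or $0$ if it is empty. Each occurrence of $y$ receives an *address* $(u_1,\dots,u_D)$, starting from zero. A gap of level $j\ge1$ increments $u_j$ and resets all lower coordinates. A gap of level $0$ changes nothing. Addresses are nondecreasing in lexicographic order, with $u_D$ most significant.

The step after the first level-$D$ letter of a gap is a *flag*. The trajectory *stops* at the first flag whose action is $\bar a$. No addresses are assigned after that.

**Offers.** Divide the first $R(B+1)$ addresses in $\{0,\dots,H-1\}^D$ into $R$ consecutive groups. Each group has $B$ *ticket* addresses followed by one *closing* address.

Presample $m$ outcomes of $x^\star$ for each ticket. They serve the first $m$ uses of $x^\star$ from the first occurrence of that address onwards, as long as no letter outside $E_0$ has intervened. Distinct tickets thus use disjoint steps. Offer $i$ consists of the outcomes for group $i$, and $Y_i$ is its fraction of tickets with good words.

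Put $I=i$ if the trajectory stops and its last address closes group $i$. Otherwise put $I=\infty$. Because addresses are nondecreasing, $I$ is a rule.

Choose an even $\ell=\mathcal O(\log n)$ with $\binom{\ell}{\ell/2}\ge Bw_1$. The first $\ell$ uses of $x^\star$ from the stopping flag onwards use separate presampled outcomes, which form the *lottery word*. Within group $i$, give the tickets pairwise disjoint sets of $w_i$ lottery words, each word having exactly $\ell/2$ ones.

**The goal.** Define the following lists of subgoals, where $1\le j<D$:

$$\begin{aligned}
\mathrm{Move}_j&=\langle\Diamond[\boldsymbol L\setminus E_{j-1}],\ \Diamond[\{y\}\cup(\boldsymbol L\setminus E_j)],\ \top[y]\rangle,\\
\mathrm{Move}_D&=\langle\Diamond[\boldsymbol L\setminus E_{D-1}],\ \bigcirc[A\ne\bar a],\ \Diamond[y]\rangle,\\
\mathrm{Stop}&=\langle\bigcirc[\boldsymbol L],\ \Diamond[\{y\}\cup(\boldsymbol L\setminus E_{D-1})],\ \top[\boldsymbol L\setminus E_{D-1}],\ \bigcirc[A=\bar a]\rangle.
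\end{aligned}$$

For $1\le j\le D$, $\mathrm{Move}_j$ finds the next gap of level at least $j$. It checks that the gap has level exactly $j$ and no stopping flag, and it lands on the $y$ that ends the gap.

To travel from an address $u$ to a larger address $v$ in $\{0,\dots,H-1\}^D$, let $j$ be their highest differing coordinate. Apply $\mathrm{Move}_j$ exactly $v_j-u_j$ times. Then apply $\mathrm{Move}_k$ exactly $v_k$ times for $k=j-1,\dots,1$. This costs at most $3DH$ subgoals.

The goal has one disjunct for each ticket, each good word, and each lottery word of that ticket. The disjunct does the following in order:

1. It uses $\Diamond[y]$ and travels from address zero to the ticket.
2. It checks each bit of the good word by $\langle\Diamond[\{x^\star\}\cup(\boldsymbol L\setminus E_0)],\top[x^\star],\bigcirc[\text{bit}]\rangle$.
3. It travels to the closing address of the group and applies $\mathrm{Stop}$.
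4. It checks each bit of the lottery word by $\langle\Diamond[x^\star],\bigcirc[\text{bit}]\rangle$.

The depth is at most $5+6DH+3m+2\ell\le n$.

Success implies that $I$ is finite and that the lottery word belongs to a good ticket of group $I$. This gives (a) with $\chi=B(p(1-p))^{\ell/2}$, with $\hat p$ in place of $p$ under the model.

For (b), visit the addresses in order. At a ticket, stay in $E_0$ until its $m$ outcomes have been seen. To increment coordinate $j$, stay in $E_j$ until a level-$j$ letter is played, and then until $y$ is played, avoiding $\bar a$ at a flag. Any addresses created on the way change only lower coordinates, which are then reset. To accept an offer, follow $\pi_1$ from its closing address until a level-$D$ letter. Then play $\bar a$ and complete the lottery.

**The bound.** We have $(1-\gamma)\hat\mu\ge\mu+\gamma$. Hoeffding's inequality gives

$$P\big(Y_1\ge(1-\gamma)\hat\mu\big)\le e^{-2B\gamma^2}\le R^{-2}.$$

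By Lemma B.1, every planner attains at most a fraction $w/R+1/(\mu R)=\mathcal O(1/\log n)$ of $V^*$. ∎

### D.2 Proof of part 2

**Proof sketch.** After $n+1$ tours of an end component, further steps inside it cannot change the model value. We group the remaining steps into about $n^D$ units. A long unit can carry a large model error, but any one disjunct is sensitive to few long units. We apply Lemma C.2 at each length scale.

Let $\varepsilon=n^{-\kappa-\zeta}$. Fix a model, a goal in $\Psi_n$, and a planner $\pi$. Fix an integer $J\ge\max\{7,5/\zeta\}$ and put

$$b=\lceil(n+1)^{1/J}\rceil,\quad N=b^3n^D,\quad \alpha_j=\varepsilon b^{3+j/2},\quad \beta_j=40\,n\varepsilon\,b^{3-j/2}\qquad(0\le j<J).$$

For large $n$, we have $b^{J-1}\le n<b^J$ and $\alpha_j\le1$.

**Covers and idle steps.** A *cover* of $E$ is a stretch of consecutive letters whose set of letters is exactly $E$. Let $c_t(E)$ be the largest number of covers of $E$ into which some suffix of $x_0\cdots x_{t-1}$ can be split. Comparing suffixes shows that

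$$c_t(E)\ge1\text{ and }c_t(F)\ge1\quad\Longrightarrow\quad E\subseteq F\text{ or }F\subseteq E.\tag{3}$$

A disjunct is *parked for $E$* if it is satisfied, violated, or waiting at $\Diamond[g]$ with $g\cap E=\emptyset$. Letters of $E$ do not change the status of such a disjunct.

A disjunct that is not parked at the end of several consecutive covers has a witness time in each of them. An undecided disjunct has had at most $n$ witness times. Hence all disjuncts are parked for $E$ when $c_t(E)>n$.

Call step $t$ *idle* if $x_t\in E$ and $c_t(E)>n$ for some end component $E$. At such a step, a policy can move between any two states of $E$ without changing any status. All possible successors therefore have the same model value.

**Stages and units.** The *age* of step $t$ is $c_t(E)$ if there is a rank-zero end component $E\ni x_t$ with $c_t(E)\ge1$, and is $0$ otherwise. By (3) and Lemma D.1, this $E$ is unique and is contained in every end component $F$ with $c_t(F)\ge1$. In particular, once a step of positive age is idle, later steps stay idle as long as their letters remain in $E$.

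A non-idle step is *young* if its age is below $b$. For $1\le j<J$, a *class-$j$ stage* is a maximal interval of non-idle steps with ages in $[b^j,b^{j+1})$. All steps of a stage have the same $E$. Every non-idle step is young or lies in a stage.

The *block* of a class-$j$ stage is its initial part, through the first step at which the sum of $\log(P/\hat P)$ over its transitions exceeds $\alpha_j-\varepsilon$ in absolute value. If this happens, the stage is *cut*. Otherwise the block is the whole stage. In either case, the block has likelihood ratio within $e^{\pm\alpha_j}$.

The *units* are the blocks, with the class of their stage, and all remaining single non-idle steps, with class $0$. A *round* is a unit together with the idle steps that follow it. As before, a final round may be infinite, and later rounds are empty. Since $\pi$ is deterministic, $h_t$ determines how step $t$ is classified.

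**Lemma D.2.** *Under $P$, there are at most $N$ units with probability at least $1-e^{-nb/2}$.*

*Proof.* Say that a count $Y$ has *scale* $\Gamma$ if $\mathbb E[e^{Y/\Gamma}]\le2$ from every starting history. We use three facts.

- Scales add under sums, by convexity.
- A sum $Y$ of $k$ successive counts of scale $\Gamma$ satisfies $\mathbb Ee^{Y/\Gamma}\le2^k$.
- A sum $Y$ of a random number $X$ of successive counts of scale $\Gamma$ has scale $\mathcal O(\Gamma)$ if $X$ has scale $\mathcal O(1)$. Indeed, optional stopping gives $\mathbb E[2^{-X}e^{Y/\Gamma}]\le1$, so $(Y-\Gamma X\log2)^+$ has scale $\Gamma$.

For a set $F$ of letters, an *$F$-run* is the maximal stretch in $F$ from a given stopping time. Call a letter of $F$ *transient* if it lies in no end component contained in $F$. We first show that the number of transient letters in an $F$-run has scale $\mathcal O(1)$.

The maximal end components in $F$ have disjoint state sets. Partition $\boldsymbol S$ into these sets and singletons. The parts can be ordered so that every transient letter has a possible successor in an earlier part. To see this, suppose each part not yet ordered had a transient letter with all successors in such parts. Choosing one per part and taking a bottom strongly connected component would give an end component containing a transient letter. So some remaining part has no such letter, and we place it next.

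Let $p_{\min}$ be the least positive entry of $P$. Within the run, only transient letters change the current part. From any history, with probability at least $p_{\min}^{|\boldsymbol S|}$, successive transient letters keep moving to earlier parts, so that fewer than $|\boldsymbol S|$ more are played. This gives a geometric tail, as required.

Next we show by induction that the number of young steps in an $E$-run has scale $\Gamma_r=\mathcal O(bn^r)$ when $E$ is an end component of rank at most $r$.

In rank $0$, the run follows an irreducible Markov chain. The time to complete a cover or end the run has scale $\mathcal O(1)$, and no step is young after $b$ covers.

For rank $r\ge1$, split the run greedily into covers, the last possibly incomplete. Only the first $n+1$ of them contain non-idle steps. Apart from its last letter, each is contained in the $(E\setminus\{x\})$-run from its start, for some $x\in E$. That run splits at its transient letters into runs of end components of smaller rank.

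Summing over $x$, the number of young steps in one cover has scale $\mathcal O(\Gamma_{r-1})$. Adding $n+1$ covers completes the induction.

Now take $E=\boldsymbol L$ and apply the second fact to its first $n+1$ covers. Except with probability $2^{n+1}e^{-nb}$, the total number of young steps is $\mathcal O(nb\,\Gamma_{D-1})=\mathcal O(b^2n^D)$.

The step before a class-$j$ stage is non-idle and has age $b^j-1$. It is therefore young or ends a class-$(j-1)$ stage. So the number of stages is at most $J$ times the number of young steps.

It remains to count steps left over after cuts. A class-$j$ stage ends within $b^{j+1}$ further covers. For large $n$, it is thus longer than $b^{j+2}$ with conditional probability at most $e^{-b}$.

The log-likelihood increments lie in $[-\varepsilon,\varepsilon]$ and have conditional means in $[0,\varepsilon^2]$. Over $b^{j+2}$ steps their drift is at most $\varepsilon b^2$, since $\varepsilon b^j\le1$. By the maximal Azuma–Hoeffding inequality, their martingale part exceeds $\varepsilon b^{2+j/2}$ in absolute value with probability at most $2e^{-b^2/2}$. Each stage is therefore cut with conditional probability at most $2e^{-b}$.

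The probability of at least $n$ cuts among the first $N$ stages is at most $(2Ne^{-b})^n$. The leftovers of the first $n$ cut stages take at most $n(n+1)$ covers in total. They contain more than $n^2b$ steps with probability $e^{-\Omega(n^2b)}$.

Outside these exceptional events, there are $\mathcal O(Jb^2n^D)+n^2b\le N$ units, because $D\ge2$. The exceptional probabilities sum to at most $e^{-nb/2}$. ∎

**Lemma D.3.** *Along any trajectory, a given disjunct fails to be parked for the stage's end component at the start of at most $2n/b^j$ class-$j$ stages.*

*Proof.* Each such stage is immediately preceded by $b^j$ covers, each containing a witness time of the disjunct. Discard the first of these covers.

The remaining covers begin no earlier than the start of any previous class-$j$ stage. Otherwise, (3) would force the two stages to have the same end component, with all letters between them in it. Ages increase along such a run and idleness persists, so the two stages would coincide.

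The retained covers for different stages are therefore disjoint. Hence there are at most $n/(b^j-1)\le2n/b^j$ such stages. ∎

**Lemma D.4.** *Let $1\le j<J$. From a round boundary $h$, follow $\pi$ for a fixed number of rounds. Suppose idle steps follow $P$, and units of class below $j$ follow $\hat P$. Suppose each block of class $i\ge j$ has a conditional law within a factor $e^{\pm5\alpha_i}$ of its law under $\hat P$. Then the expected final model value is at most $e^{\beta_j}\hat V(h)$.*

*Proof.* Continue the process under $\hat P$ after these rounds. Its success probability is then the expectation to be bounded. We simulate it by a randomized policy acting in $\hat P$, keeping the real and simulated states equal between units and idle steps.

- Units of class below $j$, and the continuation, are played in reality and copied.
- At an idle step, draw the simulated successor privately. Play the same letter in reality, and then walk to that successor inside an end component that makes the step idle.
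- For a block of class $i\ge j$, write its law as a mixture in which the $\hat P$-law has weight $e^{-5\alpha_i}$. With this probability, play the block in reality and copy it. Otherwise, draw it privately from the residual law and walk to its final state inside its end component.

Conditional on the simulated trajectory, the blocks are real independently, each of class $i$ with probability at least $e^{-10\alpha_i}$.

On a successful simulated trajectory, choose a satisfied disjunct. Suppose every block at whose start it is not parked is real. Then its real and simulated statuses agree throughout, because neither the simulated letters nor the replacement walk affect it while it is parked. By Lemma D.3, this event has conditional probability at least

$$\exp\Big(-\sum_{i\ge j}20\,n\alpha_i/b^i\Big)\ge e^{-\beta_j}.$$

The real policy succeeds with probability at most $\hat V(h)$, which proves the bound. ∎

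**Completing the proof.** For $0\le j\le J$, let $Q^j$ use $\hat P$ on units of class below $j$, and $P$ on all other steps. Then $Q^0$ is the true law. Under $Q^J$, the model value is a martingale whose limit is given by (1).

Put $M_j=\min\{N,\lfloor\alpha_j^{-2}\rfloor\}$ for $j<J$, and $M_J=1$. Let $\lambda_j\in[0,1]$ be the least number such that, under $Q^j$, the expected model value after any fixed number $M\le M_j$ of rounds is at least $(1-\lambda_j)\hat V(h)$, from every round boundary $h$. Thus $\lambda_J=0$.

Fix $j<J$ and put $\nu=2(M_j/M_{j+1})\lambda_{j+1}$. Apply Lemma C.2 with $Q=Q^{j+1}$ and $Q'=Q^j$, taking $Z$ to be the model value after $M\le M_j$ rounds. Use $\alpha=\alpha_j$ for $j\ge1$, and $\alpha=\varepsilon$ for $j=0$. Write $\hat V_i$ for the model value after $i$ rounds.

Splitting into windows of $M_{j+1}$ rounds gives $W_i\ge(1-\nu)\hat V_i$. A tilt changes only the laws of class-$j$ units, so

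$$\mathbb E_{\tilde Q}[Z\mid\mathcal F_i]\le e^{\beta_j}\hat V_i .$$

For $j\ge1$, this is Lemma D.4. For $j=0$, it follows from Lemma C.1, since $20|\boldsymbol S|n\varepsilon\le\beta_0$.

If $\beta_j,\nu\le1/2$, Lemma C.2 applies with $\eta=e^{\beta_j}/(1-\nu)-1$. It gives $\lambda_j\le C(\beta_j+\nu)$ for an absolute constant $C\ge2$. In the other cases this inequality is trivial. Therefore

$$\frac{\lambda_j}{M_j}\le C\,\frac{\beta_j}{M_j}+2C\,\frac{\lambda_{j+1}}{M_{j+1}} .$$

Iterating, the expected fraction of model value lost over $N$ true rounds is at most

$$\frac{2N\lambda_0}{M_0}=\mathcal O_J\Big(\sum_{j<J}\beta_j(1+N\alpha_j^2)\Big)=\mathcal O_J\big(n\varepsilon b^3+n^{D+3/2}\varepsilon^3b^{12}\big)=o(1).$$

The last step uses $\kappa>1$, $3\kappa=D+3/2$ and $J\ge5/\zeta$.

If there are at most $N$ units, the model value after $N$ rounds is the indicator of success. Lemmas C.1 and D.2 thus give

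$$P(\tau\models\psi\mid\pi,s_0)\ge(1-o(1))\,e^{-4|\boldsymbol S|n\varepsilon}\,V^*-e^{-nb/2}.$$

Finally, suppose $V^*>0$. Take a feasible path satisfying a disjunct, and delete cycles between consecutive witness times. The resulting successful path has at most $n|\boldsymbol L|$ transitions, so $V^*\ge p_{\min}^{n|\boldsymbol L|}$. Since $b\to\infty$, we have $e^{-nb/2}=o(V^*)$. All estimates are uniform in the model, the planner and the goal. ∎

## Appendix E: Proof of Corollary 3.4

In this appendix, $N$ is again the number of trials. On a probe of positive value, a planner selects a branch $i$ that maximizes $\hat P(G_i)$. By (1), it almost surely completes the trials unless success has become impossible. Its true success probability is therefore $P(G_i)$.

**Part 1.** For an $\varepsilon$-accurate model, the true and model probabilities of any set of $N$-bit words agree within a factor $e^{\pm N\varepsilon}$. The failure rate on each probe is thus at most $1-e^{-2N\varepsilon}\le2N\varepsilon$. For the model in part 1 of Theorem 3.3, this is at most $\delta$.

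**Part 2.** Consider an entry $p\in(0,1)$ with $\hat p>p$. Let $k=\lfloor c_pN\rfloor$, where $c_p\in(0,1]$ is small enough that $p^k\ge(1-p)^N$. Let $j$ be the largest integer with

$$p^k<(1-\delta)(1-p)^j .$$

For large $N$, we have $0\le j<N$.

Offer the branches "the first $k$ bits are ones" and "the first $j$ bits are zeros." A certified planner must choose the second. Hence $\hat p^k\le(1-\hat p)^j\le(1-p)^j$. By maximality of $j$,

$$(\hat p/p)^k\le\frac1{(1-\delta)(1-p)} .$$

Thus no entry is overestimated by more than $\mathcal O(1/N)$. Rows sum to one and the supports agree, so the model is $\mathcal O(1/N)$-accurate. Part 2 of Theorem 3.3, applied with $\zeta/2$, finishes the proof. ∎
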